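# Learning DNF in Polynomial Time under Gibbs Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulas in disjunctive normal form (DNF) can be learned in polynomial time under the uniform distribution, from membership queries (Jackson, 1997) or from a labeled random walk (Bshouty et al., 2005). We prove both statements for every distribution on $\{0,1\}^n$ whose single-site conditional probabilities are bounded away from $0$ and $1$, provided that the learner can approximate these probabilities on average. With membership queries, no assumption on temperature, graph structure, or mixing is needed. Without queries, one labeled trajectory of the Gibbs sampler suffices, at an additional cost linear in the mixing time. In particular, DNF formulas are learnable with queries in polynomial time under every unknown Ising model of bounded width, where the previous bound was quasipolynomial. The proof marks the updates of the Gibbs sampler that ignore the current state. The marks are independent across sites, every relevant term of the formula produces a large coefficient in them, and a differential inequality allows this coefficient to be found one site at a time. We also treat determinantal point processes and Bayesian networks on arbitrary graphs.

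**Keywords:** DNF, membership queries, random walk model, Gibbs sampler, Markov random fields, boosting

## 1. Introduction

The learnability of DNF formulas has been a central question of learning theory since Valiant (1984). Under arbitrary distributions the problem is believed to be hard (Daniely and Shalev-Shwartz, 2016), and under cryptographic assumptions membership queries do not help (Angluin and Kharitonov, 1995). The main positive result is due to Jackson (1997): with membership queries, DNF formulas can be learned in polynomial time under the uniform distribution and under product distributions of bounded bias. Kalai et al. (2009) and Feldman (2012) gave other algorithms for product distributions. Bshouty et al. (2005) showed that, in the uniform case, it is enough to watch a labeled random walk on the cube.

These results use the independence of the coordinates. The standard models of dependent binary data are *Gibbs measures*,
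$$
\mu(x)=\frac1Z\exp(F(x)),\qquad x\in\{0,1\}^n. \tag{1}
$$
For $0<b\le 1/2$, we call $\mu$ *$b$-smooth* if
$$
b\le p_i(x):=\mu\big(X_i=1\mid X_j=x_j\text{ for all }j\ne i\big)\le 1-b\qquad\text{for all } i,x. \tag{2}
$$
This is the local smoothness condition of Awasthi et al. (2013). For product measures it is the usual condition of bounded bias. It holds for bounded-degree Markov random fields with bounded potentials at every fixed temperature, so it allows long-range correlations and coexisting phases.

Kanade and Mossel (2015) proposed extending uniform-distribution learning theory to Markov random fields. They also considered a model in which the learner watches a labeled Gibbs sampler, and showed how to learn juntas in it. The problem that we address is whether the theorems of Jackson and of Bshouty et al. survive this extension.

For a general smooth measure, the best running time that we know of for $s$-term DNF and error $\varepsilon$ is $n^{O(\log(s/\varepsilon))}$. It is obtained by listing all short terms, as in Verbeurgt (1990). Other results restrict either the target or the measure.

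- Awasthi et al. (2013) learn decision trees of logarithmic depth under smooth measures. Their algorithm for DNF is for the uniform distribution.
- Blanc et al. (2023) lift uniform-distribution learners to measures described by shallow decision trees.
- Closest to our work, Heidari and Khardon (2025) learn DNF with queries under *tree* Bayesian networks in which a parent has limited effect on its children. They bound the spectral norm of a conjunction in an orthonormal basis adapted to the network, and they show that this norm can be large without such restrictions.
- Chandrasekaran et al. (2026) and Feng et al. (2026) learn all constant-depth circuits from random examples under high-temperature models, in quasipolynomial time.

The recent progress on agnostic learning of DNF with queries (arXiv:2612.45248) concerns the uniform distribution. We know of no earlier polynomial bound for DNF even under the Ising model on the square lattice.

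In this paper we extend both theorems to all smooth measures, given an approximation to the functions $p_i$. For Markov random fields, such an approximation can be computed from unlabeled data. Section 2 states the results, Section 3 gives the algorithm and the lemmas behind it, and Section 4 treats specific models. Appendix A proves the main results and Appendix B the applications.

The argument rests on the following observation. By (2), a Gibbs update can be implemented so that with probability $2b$ it writes a fair bit without looking at the current state. Such *oblivious* updates are a classical device in the study of mixing; see Lubetzky and Sly (2016). If the last update of every variable of a term is oblivious and writes the required value, then the term is satisfied, whatever happens elsewhere. This event accounts for only a small part of the term. But a term *implies* the formula, so a small part is enough for weak learning. We therefore never need to approximate a term under $\mu$, and no decay of correlation is required.

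The overall scheme, a search for large coefficients followed by boosting, is Jackson's. The search descends from Goldreich and Levin (1989), Kushilevitz and Mansour (1993), and Bshouty et al. (2005). The idea of working with the random bits of a sampler, and inverting the sampler to obtain a hypothesis, appears in Furst et al. (1991) and in the first version of Chandrasekaran et al. (2026). The new ingredients are Lemmas 7 and 8.

**Notation.** Let $V:=\{1,\dots,n\}$. We write $x^{i\leftarrow a}$ for $x$ with coordinate $i$ set to $a$, and $\Delta_iF(x):=F(x^{i\leftarrow1})-F(x^{i\leftarrow0})$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are those of $L^2(\mu)$. A kernel $K$ acts by $Kh(x)=\sum_{x'}K(x,x')h(x')$. A *term* is a set $T=\{x:x_i=\sigma_i\text{ for all }i\in S\}$, and $|S|$ is its *width*. An $s$-term DNF is the indicator of a union of at most $s$ terms. As usual, we treat real arithmetic and draws from elementary distributions as exact.

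## 2. Polynomial-time learning of DNF under smooth measures

Let $\mu$ be $b$-smooth. The Gibbs update at site $i$ is the kernel
$$
P_ih(x):=p_i(x)h(x^{i\leftarrow1})+(1-p_i(x))h(x^{i\leftarrow0}).
$$
It is a conditional expectation, and hence an orthogonal projection in $L^2(\mu)$. The random scan Gibbs sampler $P:=\frac1n\sum_iP_i$ is therefore reversible with respect to $\mu$. We consider two forms of access to an unknown target $f$.

- **Query model.** The learner receives independent samples from $\mu$, and may ask for $f(x)$ at any $x$.
- **Walk model.** The learner observes $(Z_k,f(Z_k))$ for $k=0,1,\dots$, where $(Z_k)$ is one trajectory of $P$ with an arbitrary initial state. The learner has no control over the trajectory and is not told which sites are selected. It is given an integer $t_{\rm mix}\ge1$ with $\max_x\|P^{t_{\rm mix}}(x,\cdot)-\mu\|_{TV}\le1/4$.

A *predictor with error $\eta$* is a family of functions $\hat p_i:\{0,1\}^n\to[b,1-b]$, where $\hat p_i(x)$ does not depend on $x_i$, such that
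$$
\frac1n\sum_{i\in V}\mathbf E_{X\sim\mu}\,|\hat p_i(X)-p_i(X)|\le\eta .
$$
One evaluation of the predictor counts as one operation. The parameters $b$, $s$ and $\varepsilon,\delta\in(0,1/2]$ are given to the learner.

**Theorem 1 (DNF under smooth measures).** *There is an absolute constant $C$ for which the following holds. Let $\mu$ be $b$-smooth, let $f$ be an $s$-term DNF, and set*
$$
\Lambda:=(s/\varepsilon)^{Cb^{-1}\log(1/b)} .
$$
*Given a predictor with error at most $1/(n\Lambda)$, Algorithm 2 below outputs a hypothesis $\hat f$ that satisfies $\mu(\hat f\ne f)\le\varepsilon$ with probability at least $1-\delta$. Its running time is*

1. *$\mathrm{poly}(n,\Lambda,\log(1/\delta))$ in the query model;*
2. *$t_{\rm mix}\cdot\mathrm{poly}(n,\Lambda,\log(1/\delta))$ in the walk model.*

*The hypothesis is deterministic. It can be evaluated from the predictor in time $\mathrm{poly}(n,\Lambda,\log(1/\delta))$, with no further access to $f$ or $\mu$.*

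A distribution can also be specified by the law of each bit given the earlier ones. Bounds on these probabilities do not imply (2) with a constant $b$, since the later bits may nearly determine an earlier one. The method applies to this case as well.

**Theorem 2 (DNF under sequential models).** *Suppose that the probabilities $\mu(X_j=1\mid X_1=x_1,\dots,X_{j-1}=x_{j-1})$ all lie in $[b,1-b]$ and can be evaluated by the learner. Then $s$-term DNF can be learned under $\mu$ from membership queries, with error $\varepsilon$ and confidence $1-\delta$, in time $\mathrm{poly}(n,\Lambda,\log(1/\delta))$.*

**Remark 3 (On mixing).** In the query model, the Gibbs sampler is run for about $n$ steps at a time, starting from a sample of $\mu$. We use only its reversibility. Theorem 1 thus covers models for which approximate sampling is intractable unless $\mathsf{NP}=\mathsf{RP}$, such as low-temperature antiferromagnetic Ising models of bounded degree (Sly and Sun, 2014). In the walk model, mixing is used only to extract nearly independent stationary segments from the trajectory.

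**Remark 4 (On the predictor).** We have $p_i=(1+e^{-\Delta_iF})^{-1}$. An exact predictor therefore costs two evaluations of $F$ and does not involve $Z$. When $F$ is unknown, Theorem 1 reduces learning DNF to the unsupervised task of predicting one masked bit from the others. Accuracy is needed only on average under $\mu$.

**Remark 5 (On the scope of the results).** The learner is improper, as Jackson's is, and the labels are noiseless. The degree of the polynomial in $s/\varepsilon$ depends on $b$, while the degree in $n$ does not. We do not prove learnability under an arbitrary unknown smooth measure for which no predictor is available.

## 3. The marked Gibbs sampler and the search for large coefficients

We split each update into three nonnegative kernels:
$$
Q_i^ah(x):=b\,h(x^{i\leftarrow a})\quad(a=0,1),\qquad Q_i^*:=P_i-Q_i^0-Q_i^1 .
$$
Their total masses are $b$, $b$ and $1-2b$ at every $x$. A *marked step* draws a uniform site $i$ and a *coin* $c\in\{0,1,*\}$ with these three probabilities. It then moves according to the normalized kernel $Q_i^c$. The *marks* $(i,c)$ of successive steps are independent of each other and of the initial state. The states alone form a trajectory of $P$.

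A *run of duration $t\in[0,1]$* consists of a Poisson number of marked steps, with mean $nt$. Let $Y$ be its final state. Let $\xi_i$ be the last coin used at site $i$, and set $\xi_i:=\bot$ if the site is never selected. By Poisson thinning, $\xi_1,\dots,\xi_n$ are independent for every initial state. The probabilities $\pi_a(t):=\mathbf P(\xi_i=a)$ are
$$
\pi_\bot(t)=e^{-t},\qquad \pi_0(t)=\pi_1(t)=b(1-e^{-t}).
$$

A *pattern* with *support* $B\subseteq V$ is an element $\alpha\in\{\bot,0,1\}^B$. For a fixed function $g:\{0,1\}^n\to[-1,1]$, define
$$
\varphi_\alpha:=\prod_{i\in B}\big(1\{\xi_i=\alpha_i\}-\pi_{\alpha_i}(t)\big),
\qquad
u_\alpha(t)(x):=\mathbf E_x[\,g(Y)\varphi_\alpha\,],
$$
where $\mathbf E_x$ refers to a run of duration $t$ started at $x$. Note that $|\varphi_\alpha|\le1$. The functions $u_\alpha(t)$ take the place of the Fourier coefficients of $g$. The first lemma shows that few of them are large.

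**Lemma 6 (Bessel inequality).** *For every $t$ we have $\sum_\alpha\|u_\alpha(t)\|^2\le1$, where the sum is over all patterns.*

The second lemma produces a large coefficient from any term on which $g$ is nonnegative and has substantial mass.

**Lemma 7 (Terms produce large coefficients).** *Let $T$ be a term of width at most $w$, and suppose that $g\ge0$ on $T$. Then some pattern $\alpha$ with support of size at most $w$ satisfies*
$$
\langle u_\alpha(1),1\rangle\ge(b/3)^w\langle g,1_T\rangle .
$$

To find this pattern without listing all $n^{O(w)}$ supports, we build its support one site at a time. The difficulty is that updates at different sites do not commute, and prescribing their order along a random trajectory would cost a factor $w!$. We avoid this cost by maximizing over the duration. Define
$$
U_B(t):=\max_{\alpha\in\{\bot,0,1\}^B}\|u_\alpha(t)\|,
\qquad
I(B):=\max_{0\le t\le1}e^{-3|B|t}\,U_B(t).
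$$

**Lemma 8 (Removal of one site).** *For every nonempty $B\subseteq V$,*
$$
I(B)\le\max_{j\in B}I(B\setminus\{j\}).
$$
*Moreover, $t\mapsto e^{-3|B|t}U_B(t)$ is $7n$-Lipschitz on $[0,1]$.*

The last lemma shows that the coefficients can be estimated, and that a large coefficient yields a weak hypothesis.

**Lemma 9 (Estimation and inversion).** *Suppose that a predictor with error $\eta$ is given, and let $\alpha$ be a pattern.*

1. *For $t\in[0,1]$, one can generate a random variable in $[-1,1]$ whose mean is within $12n\eta$ of $\|u_\alpha(t)\|^2$. This uses either one sample of $\mu$ and two queries to $g$, or one stationary segment of the Gibbs sampler and the values of $g$ at its ends. The segment has expected length at most $2n$.*
2. *There are functions $h_{\alpha,\omega}:\{0,1\}^n\to[-1,1]$, computed from the predictor and a random seed $\omega$, such that*
$$
\big|\mathbf E_\omega\langle g,h_{\alpha,\omega}\rangle-\langle u_\alpha(1),1\rangle\big|\le6n\eta .
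$$

*Both constructions take expected time polynomial in $n$.*

The algorithms use the parameters
$$
w:=\Big\lceil\frac1b\ln\frac{4s}{\varepsilon}\Big\rceil,\qquad
\gamma:=\Big(\frac b3\Big)^w\frac{\varepsilon}{32s},\qquad
\tau:=8\gamma e^{-3w},\qquad
\ell:=\Big\lceil\frac{28n}{\tau}\Big\rceil. \tag{3}
$$
They also use the grid $\Gamma:=\{0,1/\ell,\dots,1\}$, the signed label $y:=2f-1$, and the weight function $m(z):=\min\{1,\max\{0,1-z\}\}$.

> **Algorithm 1: Search for the supports of large coefficients of $g$**
>
> 1. Set $\mathcal B_0:=\{\varnothing\}$.
> 2. For $k=1,\dots,w$, consider each set $B$ obtained by adding one site to a member of $\mathcal B_{k-1}$.
>    - For all $\alpha$ with support $B$ and all $t\in\Gamma$, compute an estimate $W_\alpha(t)\ge0$ of $\|u_\alpha(t)\|^2$ with accuracy $\tau^2/16$.
>    - Accept $B$ into $\mathcal B_k$ if $e^{-3kt}\sqrt{W_\alpha(t)}\ge\tau/2$ for some such $\alpha$ and $t$.
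>    - Abort if more than $16(\ell+1)/\tau^2$ nonempty sets have been accepted.
>
> **Output:** $\mathcal B:=\mathcal B_0\cup\dots\cup\mathcal B_w$.

> **Algorithm 2: Learning DNF**
>
> Set $G:=0$. Repeat the following at most $\lfloor1/(4\gamma^2)\rfloor+1$ times.
>
> 1. Let $g:=y\,m(yG)$, and run Algorithm 1 to obtain $\mathcal B$.
> 2. For each pattern $\alpha$ with support in $\mathcal B$, draw $\lceil\gamma^{-1}\ln(4/(\delta\gamma^2))\rceil$ seeds $\omega$. Let $\mathcal H$ consist of the resulting functions $h_{\alpha,\omega}$ and the constant $-1$.
> 3. Estimate $\langle g,h\rangle$ with accuracy $\gamma$ for every $h\in\mathcal H$.
> 4. If all estimates are smaller than $3\gamma$, stop. Otherwise set $G\leftarrow G+2\gamma h$, where $h$ has the largest estimate.
>
> **Output:** $\hat f:=1\{G>0\}$.

The value $g(x)$ is computed from $x$ and its label. The outer loop is a standard booster with bounded weights; compare Klivans and Servedio (2003) and Kalai and Kanade (2009).

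## 4. Applications to graphical models and point processes

In this section, *polynomial time* means polynomial in $n$, $s$, $1/\varepsilon$ and $1/\delta$, with the stated constants held fixed.

### 4.1. Markov random fields with unknown parameters

A Markov random field of order $d$ is a measure (1) in which $F$ is a polynomial of degree at most $d$. Its conditional probabilities can be learned by logistic regression, as in Klivans and Meka (2017) and Wu et al. (2019).

**Corollary 10.** *Fix $d$ and $\lambda$. Let $\mu$ be an unknown Markov random field of order $d$ with $|\Delta_iF(x)|\le\lambda$ for all $i,x$. Then DNF is learnable under $\mu$ in polynomial time in the query model. In the walk model it is learnable in time $t_{\rm mix}$ times a polynomial.*

For an Ising model with couplings $J_{ij}$ and fields $\theta_i$ acting on the spins $2x_i-1$, we may take $\lambda=2\max_i(|\theta_i|+\sum_j|J_{ij}|)$, which is twice the *width* of the model. The graph, the degrees, and the signs of the couplings are arbitrary, and $\lambda$ need not be small.

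### 4.2. Discrete point processes

If we identify $x$ with a subset of $V$, then $F$ is a set function and $\Delta_iF$ is its marginal gain. Interactions of every order are now allowed. For the walk model we use the mixing criterion of Rebeschini and Karbasi (2015),
$$
\Big(\max_{i,x}e^{-\Delta_iF(x)}\Big)\max_{i}\sum_{j\ne i}\max_x\big|1-e^{\Delta_j\Delta_iF(x)}\big|\le\rho<1. \tag{4}
$$

**Corollary 11.** *Fix $\lambda$. Suppose that the learner can evaluate $F$ in polynomial time, and that $|\Delta_iF(x)|\le\lambda$ for all $i,x$. Then DNF is learnable under $\mu$ in polynomial time in the query model. If (4) holds for a fixed $\rho$, the same is true in the walk model.*

**Corollary 12.** *Fix $\kappa\ge1$ and $\beta>0$. Let $L$ be a given symmetric matrix with eigenvalues in $[1/\kappa,\kappa]$, and let $\mu(A)\propto(\det L_A)^\beta$ for $A\subseteq V$. Then DNF is learnable under $\mu$ in polynomial time in the query model.*

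The case $\beta=1$ is the determinantal point process with kernel $L$.

### 4.3. Bayesian networks

Theorem 2 removes both the tree assumption and the bound on the effect of a parent in the DNF result of Heidari and Khardon (2025), for a network that is given to the learner.

**Corollary 13.** *Fix $b>0$. Let $\mu$ be given by a Bayesian network on any directed acyclic graph, with conditional probabilities in $[b,1-b]$ that can be evaluated in polynomial time. Then DNF is learnable under $\mu$ from membership queries in polynomial time.*

## Appendix A. Main results, proofs

We prove the lemmas of Section 3 first, and then the two theorems.

**Proof of Lemma 6.** For one site, consider the constant $1$ and the three variables $1\{\xi_i=a\}-\pi_a$ with $a\in\{\bot,0,1\}$. Their Gram matrix is block diagonal, with blocks $1$ and $\mathrm{diag}(\pi)-\pi\pi^{\mathsf T}$. Its operator norm is at most $1$.

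By independence, the Gram matrix of the family $(\varphi_\alpha)$ is the tensor product of these $n$ matrices, so its norm is also at most $1$. Hence, for every $x$,
$$
\sum_\alpha\big(\mathbf E_x[g(Y)\varphi_\alpha]\big)^2\le\mathbf E_x[g(Y)^2]\le1 .
$$
Averaging over $x\sim\mu$ gives the claim. ∎

**Proof of Lemma 7.** Write $T=\{x:x_i=\sigma_i\text{ for all }i\in S\}$. Consider a run of duration $1$ started from $\mu$. Set $q:=b(1-e^{-1})$ and
$$
H:=\prod_{i\in S}1\{\xi_i=\sigma_i\}.
$$
If $H=1$, then $Y\in T$.

Each $P_i$ preserves $\mu$. Thus $Y$ has law $\mu$ conditionally on the sequence of selected sites, and is independent of that sequence. In particular, $Y$ is independent of the event $E$ that every site of $S$ is selected. This event has probability $(1-e^{-1})^{|S|}$.

Now condition on the sequence of sites and on all the states. The coins are then independent. A step at site $i$ from $x$ to $x'$, with $x'_i=a$, has coin $a$ with probability
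$$
\frac{Q_i^a(x,x')}{P_i(x,x')}=\frac b{P_i(x,x')}\ge b .
$$
On $E\cap\{Y\in T\}$, the last step at each $i\in S$ produces the value $\sigma_i$. The conditional probability that $H=1$ is therefore at least $b^{|S|}$ on this event. Since $g\ge0$ on $T$,
$$
\mathbf E[g(Y)H]\ge b^{|S|}\,\mathbf E[g(Y)1_T(Y)1_E]=q^{|S|}\langle g,1_T\rangle .
$$

On the other hand, expanding the product gives $H=\sum_{R\subseteq S}q^{|S\setminus R|}\varphi_{\sigma|_R}$. The coefficients are positive and sum to $(1+q)^{|S|}$. For some $R\subseteq S$ we therefore have
$$
\langle u_{\sigma|_R}(1),1\rangle=\mathbf E[g(Y)\varphi_{\sigma|_R}]\ge\Big(\frac q{1+q}\Big)^{|S|}\langle g,1_T\rangle .
$$
Finally, $q\ge b/2$, $1+q\le3/2$, and $|S|\le w$. ∎

**Proof of Lemma 8.** For a pattern $\alpha$ with support $B$ and for $j\in B$, let $\alpha-j$ be the restriction of $\alpha$ to $B\setminus\{j\}$. Let $\alpha[j]$ be the pattern obtained by replacing $\alpha_j$ with $\bot$. Set
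$$
\mathcal L:=\sum_{j\in V}(P_j-\mathrm{Id}),\qquad K_j^\bot:=-P_j,\qquad K_j^a:=Q_j^a\quad(a=0,1).
$$
Also set $r_\bot:=-1$ and $r_0:=r_1:=b$, so that $\pi_a'(t)=r_ae^{-t}$ for $a\in\{\bot,0,1\}$.

We first differentiate the uncentered quantities
$$
v_\alpha(t)(x):=\mathbf E_x\Big[g(Y)\prod_{i\in B}1\{\xi_i=\alpha_i\}\Big].
$$
They are smooth in $t$, being Poisson mixtures of bounded quantities. A run of duration $t+\zeta$ is a run of duration $\zeta$ followed by a run of duration $t$. Up to $O(\zeta^2)$, the first part has no step with probability $1-n\zeta$, and has a single step, at a given site $j$, with probability $\zeta$. Given a single step at $j$, the conditional expectation is as follows.

- If $j\notin B$, it is $P_jv_\alpha(t)$.
- If $j\in B$ and $\alpha_j=\bot$, it is $0$.
- If $j\in B$ and $\alpha_j=a\in\{0,1\}$, it is $P_jv_\alpha(t)+Q_j^av_{\alpha[j]}(t)$. The first summand covers the case in which the second part selects $j$, and the second summand the case in which it does not.

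It follows that
$$
v_\alpha'=\mathcal Lv_\alpha+\sum_{j\in B}K_j^{\alpha_j}v_{\alpha[j]} .
$$

Next, $u_\alpha=\sum_{A\subseteq B}v_{\alpha|_A}\prod_{i\in B\setminus A}(-\pi_{\alpha_i})$. Differentiating and collecting the terms that belong to each $j$ gives
$$
u_\alpha'=\mathcal Lu_\alpha+\sum_{j\in B}\Big(K_j^{\alpha_j}z_j-r_{\alpha_j}e^{-t}u_{\alpha-j}\Big),
$$
where
$$
z_j(x):=\mathbf E_x\big[g(Y)1\{\xi_j=\bot\}\varphi_{\alpha-j}\big]=u_{\alpha[j]}(x)+e^{-t}u_{\alpha-j}(x).
$$
Therefore
$$
u_\alpha'=\mathcal Lu_\alpha+\sum_{j\in B}\Big(K_j^{\alpha_j}u_{\alpha[j]}+e^{-t}\big(K_j^{\alpha_j}-r_{\alpha_j}\mathrm{Id}\big)u_{\alpha-j}\Big). \tag{5}
$$

We have $|K_j^ah|\le P_j|h|$ pointwise. Hence $K_j^a$ has norm at most $1$ on $L^2(\mu)$, and $K_j^a-r_a\mathrm{Id}$ has norm at most $2$. The semigroup $e^{t\mathcal L}$ consists of contractions of $L^2(\mu)$. Moreover, $u_\alpha(0)=0$ when $k:=|B|\ge1$, because every factor of $\varphi_\alpha$ vanishes at $t=0$. Variation of constants in (5) now yields
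$$
U_B(t)\le\int_0^t\Big(k\,U_B(t')+2\sum_{j\in B}U_{B\setminus\{j\}}(t')\Big)dt' .
$$

Let $I_*:=\max_{j\in B}I(B\setminus\{j\})$. The integrand is at most $k(I(B)+2I_*)e^{3kt'}$, so
$$
e^{-3kt}U_B(t)\le\tfrac13\big(I(B)+2I_*\big).
$$
Taking the maximum over $t$ and rearranging gives $I(B)\le I_*$.

For the Lipschitz bound, note that $\|u_\alpha\|\le1$ for every pattern and that $\mathcal L$ has norm at most $n$. By (5), $\|u_\alpha'\|\le n+3k\le4n$. The factor $e^{-3kt}$ is at most $1$ and is $3n$-Lipschitz, which gives the constant $7n$. ∎

**Proof of Lemma 9.** Suppose first that the predictor is exact. Given the states of a run, its marks are independent, and the mark of a transition $x\to x'$ equals $(i,c)$ with probability proportional to $Q_i^c(x,x')$. This law can be computed from $p_1(x),\dots,p_n(x)$. Drawing marks from it turns a trajectory of $P$ into a sequence of marked steps with the correct joint law. We call this operation *marking*.

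*Part 1.* Draw independent Poisson variables $N,N'$ with mean $nt$, and take a stationary segment
$$
Z_{-N'},\dots,Z_0,\dots,Z_N .
$$
By reversibility and the Markov property, $(Z_0,Z_1,\dots,Z_N)$ and $(Z_0,Z_{-1},\dots,Z_{-N'})$ are conditionally independent trajectories of $P$ given $Z_0\sim\mu$. In the query model we simulate these two trajectories from a sample $Z_0$.

Mark the two trajectories independently, in the directions just displayed. Let $\varphi_\alpha$ and $\varphi_\alpha'$ be the resulting values. Then
$$
\mathbf E\big[g(Z_N)\varphi_\alpha\cdot g(Z_{-N'})\varphi_\alpha'\big]=\mathbf E\big[u_\alpha(t)(Z_0)^2\big]=\|u_\alpha(t)\|^2 .
$$

*Part 2.* The seed $\omega$ consists of a Poisson variable $N$ with mean $n$ and the uniform variables used in the following procedure. On input $x$, simulate a trajectory $x=Z_0,Z_1,\dots,Z_N$. Mark the *reversed* trajectory $(Z_N,\dots,Z_0)$, and let $h_{\alpha,\omega}(x)$ be the resulting value of $\varphi_\alpha$, with $t=1$.

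If $x\sim\mu$, reversibility shows that the marked reversed trajectory is a run of duration $1$ started from $\mu$, with final state $Y=x$. Hence
$$
\mathbf E_\omega\langle g,h_{\alpha,\omega}\rangle=\mathbf E[g(Y)\varphi_\alpha]=\langle u_\alpha(1),1\rangle .
$$

*Approximate predictors.* We use the same procedures with the kernels $\hat Q_i^c$ built from $\hat p$. Marking is defined for every transition that changes at most one bit, because $b>0$. Consider the two probability distributions
$$
J(x,i,c,x'):=\frac{\mu(x)}nQ_i^c(x,x'),\qquad \hat J(x,i,c,x'):=\frac{\mu(x)}n\hat Q_i^c(x,x').
$$
Their total variation distance is $\frac1n\sum_i\mathbf E_\mu|p_i-\hat p_i|\le\eta$.

Write $J=\nu R$ and $\hat J=\hat\nu\hat R$. Here $\nu,\hat\nu$ are the laws of $(x,x')$, and $R,\hat R$ are the conditional laws of the mark. Then
$$
\mathbf E_\nu\|R-\hat R\|_{TV}=\|\nu R-\nu\hat R\|_{TV}\le\|J-\hat J\|_{TV}+\|\hat\nu-\nu\|_{TV}\le2\eta .
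$$

In the exact procedures, started from $\mu$, every state has law $\mu$ and every transition has law $\nu$, in either direction. Couple the exact and approximate procedures one operation at a time. The first disagreement occurs at a given simulated step with probability at most $\eta$, and at a given mark with probability at most $2\eta$.

Each trajectory has at most $n$ steps in expectation, and its length is drawn independently. It therefore contributes at most $3n\eta$ to the probability of disagreement. Part 1 uses two trajectories and Part 2 uses one. The variables being averaged lie in $[-1,1]$, so their means change by at most $12n\eta$ and $6n\eta$, respectively. ∎

**Proof of Theorem 1.** Choose $C$ large enough that $\Lambda\ge384/\tau^2$, which is possible by (3). Then $3^w$, $1/\gamma$ and $1/\tau$ are all at most $\Lambda$, and
$$
12n\eta\le\tau^2/32,\qquad 6n\eta\le2\gamma .
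$$
In the walk model, suppose for now that independent stationary labeled segments are available. A segment of length zero is a labeled example.

*Estimates.* Because of the abort rule and the limit on the number of rounds, at most $\mathrm{poly}(n,\Lambda,\log(1/\delta))$ quantities are estimated. We estimate each by averaging fresh independent variables in $[-1,1]$. For $W_\alpha(t)$ we use Lemma 9, allow a sampling error of $\tau^2/32$, and replace a negative average by $0$.

By Hoeffding's inequality, $\mathrm{poly}(n,\Lambda,\log(1/\delta))$ variables suffice for all estimates to have the required accuracy, except with probability $\delta/4$. We assume below that they do.

*The search.* We have $\big|\sqrt{W_\alpha(t)}-\|u_\alpha(t)\|\big|\le\tau/4$. Every accepted nonempty set is thus the support of a pattern with $\|u_\alpha(t)\|\ge\tau/4$ for some $t\in\Gamma$. By Lemma 6 there are at most $16(\ell+1)/\tau^2$ such sets, so Algorithm 1 does not abort.

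Suppose that a set $B$ with $I(B)\ge\tau$ is examined. The Lipschitz bound of Lemma 8 gives a point $t\in\Gamma$ with
$$
e^{-3|B|t}U_B(t)\ge\tau-7n/\ell\ge3\tau/4 ,
$$
so $B$ is accepted. By Lemma 8, every nonempty $B$ with $I(B)\ge\tau$ has a subset $B\setminus\{j\}$ with $I(B\setminus\{j\})\ge\tau$. Induction on $|B|$ therefore gives
$$
|B|\le w\ \text{ and }\ I(B)\ge\tau\quad\Longrightarrow\quad B\in\mathcal B. \tag{6}
$$

*The weak hypothesis.* Fix a round. Every term of $f$ is contained in $\{y=1\}$, so $g\ge0$ on it. Suppose that some term $T$ of $f$ satisfies
$$
\langle g,1_T\rangle>\frac{\varepsilon}{4s}. \tag{7}
$$
By averaging, the bounds (2) also hold when we condition on only some of the other coordinates. A term of width $k$ thus has probability at most $(1-b)^k\le e^{-bk}$. Together with (7), this shows that $T$ has width at most $w$.

Lemma 7 gives a pattern $\alpha$, with support $B$ of size at most $w$, such that $\langle u_\alpha(1),1\rangle\ge8\gamma$. Then $I(B)\ge8\gamma e^{-3w}=\tau$, and $B\in\mathcal B$ by (6).

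By Lemma 9, $\mathbf E_\omega\langle g,h_{\alpha,\omega}\rangle\ge6\gamma$. This inner product never exceeds $1$, so it is at least $4\gamma$ with probability at least $2\gamma$. The probability that all seeds drawn for $\alpha$ fail is at most $\delta\gamma^2/4$, and there are at most $\gamma^{-2}$ rounds. Hence, except with probability $\delta/4$, in every round in which (7) holds for some term, $\mathcal H$ contains a function $h$ with $\langle g,h\rangle\ge4\gamma$.

*Termination.* Let $\Phi(z):=\int_z^\infty m(z')\,dz'$. Then $\Phi\ge0$, $\Phi(0)=1/2$, and $\Phi'=-m$ is $1$-Lipschitz. Each update uses a function $h$ with $|h|\le1$ and $\langle g,h\rangle\ge2\gamma$. Therefore
$$
\mathbf E_\mu\Phi\big(y(G+2\gamma h)\big)\le\mathbf E_\mu\Phi(yG)-2\gamma\langle g,h\rangle+2\gamma^2\le\mathbf E_\mu\Phi(yG)-2\gamma^2 .
$$
There are at most $1/(4\gamma^2)$ updates, so the algorithm stops through the test in its step 4.

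*The error.* When the algorithm stops, $\langle g,h\rangle<4\gamma$ for all $h\in\mathcal H$. Thus no term satisfies (7), and $-\langle g,1\rangle<4\gamma\le\varepsilon/2$. Put $M:=m(yG)$, so that $g=(2f-1)M$. Summing over the terms of $f$ gives
$$
\langle M,f\rangle\le\sum_T\langle g,1_T\rangle\le\varepsilon/4 .
$$
Wherever $\hat f\ne f$ we have $yG\le0$, and so $M=1$. Consequently,
$$
\mu(\hat f\ne f)\le\langle M,1\rangle=2\langle M,f\rangle-\langle g,1\rangle\le\varepsilon .
$$

*Running time.* The number of Poisson variables drawn is polynomially bounded, and each has mean at most $n$. Except with probability $\delta/4$, all of them lie below a bound $\mathrm{poly}(n,\Lambda,\log(1/\delta))$, and we abort otherwise. This gives the stated running time in the query model. It also gives the stated evaluation time, since $G$ is a sum of at most $1/(4\gamma^2)$ functions with stored seeds.

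*A single trajectory.* For every integer $r\ge1$ we have $\max_x\|P^{r t_{\rm mix}}(x,\cdot)-\mu\|_{TV}\le2^{-r}$ (Levin and Peres, 2017, Section 4.5). Let $D$ be a polynomial bound on the number of segments requested. Before each segment, discard $\lceil\log_2(4D/\delta)\rceil\,t_{\rm mix}$ steps of the trajectory.

Conditionally on the past, each segment then starts from a law within $\delta/(4D)$ of $\mu$. The execution can thus be coupled with one that uses independent stationary segments, except with probability $\delta/4$. The four failure probabilities add up to at most $\delta$. ∎

**Proof of Theorem 2.** Generate $X\sim\mu$ one coordinate at a time, using independent coins $\xi_j\in\{0,1,*\}$ with probabilities $b,b,1-2b$. If $\xi_j\ne*$, set $X_j:=\xi_j$. Otherwise set $X_j:=a$ with probability
$$
\frac{\mu(X_j=a\mid X_{<j})-b}{1-2b}.
$$
For $\alpha\in\{0,1\}^B$, let $\varphi_\alpha:=\prod_{i\in B}(1\{\xi_i=\alpha_i\}-b)$. For nonempty $B$, define
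$$
u_\alpha:=\mathbf E[\,g(X)\varphi_\alpha\mid X_{<\min B}\,],\qquad I(B):=\max_{\alpha\in\{0,1\}^B}\|u_\alpha\| .
$$
We verify the analogues of Lemmas 6–9.

*Few coefficients are large.* Given $X_{<j}$, the coins $\xi_j,\dots,\xi_n$ keep their product law. The proof of Lemma 6 shows that the sum of $\|u_\alpha\|^2$ over the patterns with $\min B=j$ is at most $1$. Hence at most $16n/\tau^2$ sets have $I(B)\ge\tau/4$.

*Terms produce large coefficients.* Given $X=x$, the coins are independent. We have $\xi_j=x_j$ with probability $b/\mu(X_j=x_j\mid X_{<j}=x_{<j})\ge b$, and $\xi_j=*$ otherwise. For $T$ and $H$ as in the proof of Lemma 7, it follows that $\mathbf E[g(X)H]\ge b^{|S|}\langle g,1_T\rangle$. Expanding $H$ gives a pattern supported in $S$ with
$$
\mathbf E[g(X)\varphi_\alpha]\ge\Big(\frac b{1+b}\Big)^{|S|}\langle g,1_T\rangle\ge(b/3)^w\langle g,1_T\rangle .
$$
If its support $B$ is nonempty, then $I(B)\ge\mathbf E[g(X)\varphi_\alpha]$.

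*Removal of one site.* Let $j<j'$ be the two smallest elements of $B$. Given $X_{<j'}$, the remaining coins and bits are independent of $\xi_j$. Thus
$$
u_\alpha=\mathbf E\big[(1\{\xi_j=\alpha_j\}-b)\,u_{\alpha-j}\mid X_{<j}\big],
$$
and so $I(B)\le I(B\setminus\{j\})$.

*Estimation and inversion.* Draw $X_{<\min B}$ and complete it twice, independently. The product of the two values of $g(X)\varphi_\alpha$ has mean $\|u_\alpha\|^2$ and costs two queries. To define $h_{\alpha,\omega}(x)$, use $\omega$ to draw the coins from their conditional law given $X=x$, and return $\varphi_\alpha$. Then $\mathbf E_\omega\langle g,h_{\alpha,\omega}\rangle=\mathbf E[g(X)\varphi_\alpha]$.

Now run Algorithm 1 without the grid and the factor $e^{-3kt}$, and with the abort threshold $16n/\tau^2$. All singletons are examined, so the properties above give (6) for nonempty $B$. The empty support is always included. A term of width $k$ has probability at most $(1-b)^k$ by the chain rule. The analysis of Algorithm 2 in the proof of Theorem 1 now applies without further change. ∎

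## Appendix B. Applications, proofs

**Proof of Corollary 10.** The measure is $b$-smooth with $b=1/(1+e^\lambda)$. By Theorem 1, it suffices to construct a predictor with error $\eta=1/(n\Lambda)$.

Fix $i$. The function $\Delta_iF$ has degree at most $d-1$ and does not depend on $x_i$. Write $\Delta_iF=\theta^{\mathsf T}\psi$, where $\psi$ lists the parities of at most $d-1$ of the other coordinates. The vector $\psi$ has at most $n^{d-1}$ entries, all equal to $\pm1$. Parseval's identity under the uniform distribution gives $|\theta|_2\le\lambda$.

The logistic loss for predicting $x_i$ from $\psi(x)$ is convex and $n^{(d-1)/2}$-Lipschitz in the parameter. Projected stochastic gradient descent on the ball of radius $\lambda$, with $N$ samples, therefore has expected excess risk at most $\lambda n^{(d-1)/2}/\sqrt N$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14).

The model is well specified, so the excess risk is the mean relative entropy between the Bernoulli laws with parameters $p_i(X)$ and $\hat p_i(X)$. By the inequalities of Pinsker and Jensen, the expected error of the resulting predictor is at most
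$$
\Big(\frac{\lambda n^{(d-1)/2}}{2\sqrt N}\Big)^{1/2}.
$$
Clipping to $[b,1-b]$ does not increase this error. By Markov's inequality, a polynomial $N$ makes the error at most $\eta$ with probability at least $1-\delta/4$.

In the walk model we obtain the $N$ samples by spacing, as in the proof of Theorem 1, at the price of a further failure probability $\delta/4$. We then apply Theorem 1 with $\delta/2$ in place of $\delta$. ∎

**Proof of Corollary 11.** The measure is $b$-smooth with $b=1/(1+e^\lambda)$, and Remark 4 provides the predictor. This proves the first claim.

Under (4), Rebeschini and Karbasi (2015) prove that
$$
\max_x\|P^{nk}(x,\cdot)-\mu\|_{TV}\le ne^{-(1-\rho)k}\qquad\text{for all integers }k\ge0 .
$$
We may therefore take $t_{\rm mix}=n\lceil\ln(4n)/(1-\rho)\rceil$ in Theorem 1. ∎

**Proof of Corollary 12.** For $i\notin A$, Cramer's rule gives
$$
\frac{\det L_{A\cup\{i\}}}{\det L_A}=\frac1{\big(L_{A\cup\{i\}}^{-1}\big)_{ii}} .
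$$
Every principal submatrix of $L$ has its eigenvalues in $[1/\kappa,\kappa]$, so this ratio lies in the same interval. The function $F(A)=\beta\ln\det L_A$ thus satisfies $|\Delta_iF|\le\beta\ln\kappa$, and Corollary 11 applies. ∎

**Proof of Corollary 13.** Number the variables in a topological order of the graph. The law of each variable given all earlier ones is then its law given its parents, and Theorem 2 applies. ∎
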